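# Marginal structure identification for varying coefficient Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Cox model, omitting relevant covariates makes a constant effect look time-varying, even when they are independent of the covariate under study. We ask whether a coefficient can nevertheless be classified as zero, constant or varying without fitting the other covariates. It can, if the covariate is continuous and independent of the omitted part of the model, and that part is bounded. The smallest detectable variation around a constant $\beta\ne0$ is
$$n^{-4/9}\{\coth(|\beta|/2)\}^{(32/81+o(1))\log n/\log\log n}.$$
The exponent $4/9$ is optimal even when nothing is omitted. In contrast, a varying coefficient cannot be estimated at any polynomial rate. We also find the sharp rate for a constant coefficient. When the number of covariates is exponential in $n$, no procedure that uses all of them improves on these rates.

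## 1. Introduction

The model of Cox [4] is the usual starting point for regression with censored survival times. A common way to relax it is to take the hazard
$$\lambda_0(t)\exp\Big\{\sum_{j=1}^pX_j(t)g_j(t)\Big\},\qquad 0\le t\le1. \tag{1}$$
Structure identification means deciding whether $g_j$ is zero, a non-zero constant or a varying function. Penalized procedures for this task were proposed by Yan and Huang [22], Lian et al. [15] and Xiao et al. [21].

Honda and Yabe [8] split each $g_j$ orthogonally into a constant and a non-constant part and applied the group Lasso. With polynomial $p$, boundedly many relevant covariates and a restricted eigenvalue condition, they estimated both parts at the rate $n^{-2/5}(\log n)^{1/2}$. Signals above that order are then classified by thresholding.

These procedures fit all relevant covariates jointly, and there seems to be a good reason. An omitted covariate acts as a frailty. It changes the composition of the risk set, so the observed hazard ratio varies even when $g_j$ is constant. Marginal methods, such as that of Zhao and Li [23], are accordingly used only for screening. See Balan and Putter [1], Bifenzi and Jacqmin-Gadda [2] and Liu [16] on the confounding of frailty with non-proportional hazards.

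However, the assumptions of [8] bound $\sum_j\|g_j\|_\infty$, the covariates and $\log\lambda_0$. Whatever we omit from (1) is therefore a *bounded* frailty process, for every $p$. Does this fact alone allow structure identification?

We show that it does. If $g_j\equiv\beta$, the failure density given $X_j=x$ is a function of $e^{\beta x}$, so its analytic continuation in $x$ has an imaginary period. We prove a stable converse and turn it into a minimax procedure. The procedure needs no sparsity, smoothness or eigenvalue condition on the omitted part, which may also drive the censoring. In return, it needs a design assumption that [8] does not make, and a constant part bounded away from zero.

The closest earlier work concerns a frailty that is constant in time.

- Elbers and Ridder [6] proved identification for constant coefficients. McCall [17, 18] studied testing and identification with time-varying coefficients.
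- With a nonparametric baseline hazard and frailty law, Horowitz [10] estimated a constant coefficient at rates arbitrarily close to $n^{-2/5}$.
- Root-$n$ rates are available with a parametric baseline hazard (Ridder and Woutersen [19]) or a parametric frailty (Kosorok et al. [13]).

We know of no earlier detection threshold for time variation under a nonparametric frailty, whether time-dependent or not.

Several of our tools are borrowed. The use of early failures comes from Honoré [9] and Horowitz [10]. Quadratic tests and random-sign alternatives come from minimax testing theory [12]. Polynomial extrapolation of noisy analytic functions is studied in [5], and lower bounds by moment matching follow [3, 14]. Theorem 4 uses a form of Wyner's soft covering argument [20].

Section 2 describes the procedure and Section 3 states the results. Section 4 treats other models, Section 5 contains the proofs, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

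We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and sup norms, $|\mu|$ for the total variation of a complex measure, and $\delta_x$ for a point mass. The letters $c,C$ denote positive constants that do not depend on $n$. Inequalities are asserted for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$, uniformly over the models and deterministic indices involved. This property survives polynomially many intersections. Finally,
$$\ell_n=\frac{\log n}{\log\log n},\qquad \Lambda_n=\exp\{(\log\log n)^2\},\qquad \kappa(\beta)=\log\coth(|\beta|/2).$$

## 2. Marginal procedure

Let $X$ be the covariate under study and $g$ its coefficient. As in [8], write $g=g_c+g_v$ with $g_c=\int_0^1g$. We allow $X$ to belong to a known block $\boldsymbol Z=(X,\boldsymbol Z_{-1})$ of $q$ time-independent covariates. Here $q$ is fixed, and $q=1$ is the main case.

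We collect the baseline hazard and all remaining terms of (1) in a process $W$. The hazard becomes
$$W(t)\exp\{Xg(t)+\boldsymbol Z_{-1}^T\boldsymbol g_{-1}(t)\}. \tag{2}$$
Let $T_0$ and $T_c$ be the survival and censoring times. We observe $n$ independent copies of $\boldsymbol Z$, $T=\min\{T_0,T_c,1\}$ and $N(t)=I\{T_0\le t\wedge T_c\}$, $t\le1$. A *marginal* rule is one that uses only these data. Fix $K\ge2$.

**Assumption G:** $g$ is twice continuously differentiable and $\|g\|_\infty,\|g'\|_\infty,\|g''\|_\infty\le K$. The components of $\boldsymbol g_{-1}$ are measurable and bounded by $K$.

**Assumption M:** Given $(\boldsymbol Z,W,T_c)$, the time $T_0$ has hazard (2). The process $W$ is measurable, $1/K\le W\le K$, and $\mathrm P(T_c\ge1)\ge1/K$.

**Assumption D:** $\boldsymbol Z$ is independent of $(W,T_c)$. Its law, which is unknown, is at least $1/K$ times the uniform law on $[-1,1]^q$.

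Put $\zeta(t)=I\{T_c\ge t\}$ and $A(t)=\int_0^tW$. The density of an observed failure given $\boldsymbol Z=(x,\boldsymbol0)$ is
$$f(t,x)=e^{xg(t)}\,\mathrm E\Big[\zeta(t)W(t)\exp\Big\{-\int_0^te^{xg(u)}W(u)du\Big\}\Big]. \tag{3}$$
This is an entire function of $x$. For $z\in\mathbb C$ and a complex measure $\mu$ on $[-1,1]$, define
$$D_z(t)=f(t,z)-f(t,0),\qquad f_\mu(t)=\int f(t,x)\mu(dx).$$

We estimate $f_\mu$ by polynomial least squares. Let $J=\lceil\log^2n\rceil$. Let $\boldsymbol u(\boldsymbol z)$ list the product Legendre polynomials of total degree at most $J$, orthonormal for the uniform law on the cube, and set $\boldsymbol u=0$ outside the cube. Split the sample into halves $I_1,I_2$. For $s=1,2$, let $\widehat\Sigma_s$ be the average of $\boldsymbol u(\boldsymbol Z_i)\boldsymbol u(\boldsymbol Z_i)^T$ over $I_s$, and put
$$\widehat F_s(\phi,\mu)=\frac1{\#I_s}\sum_{i\in I_s}w_i\int_0^1\phi\,dN_i,\qquad w_i=\int\boldsymbol u(x,\boldsymbol0)^T\widehat\Sigma_s^{-1}\boldsymbol u(\boldsymbol Z_i)\,\mu(dx).$$
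We take $w_i=0$ if $\widehat\Sigma_s$ is singular.

Let $\phi_1,\dots,\phi_{2L}$ be an orthonormal basis of the piecewise linear, possibly discontinuous, functions on $L$ equal cells of $[0,1]$. Let $\Pi_L$ be the projection onto their span, so that $\|h-\Pi_Lh\|\le L^{-2}\|h''\|_\infty$. We estimate $\|\Pi_Lf_\mu\|$ by
$$\widehat R_L(\mu)=\Big\{\mathrm{Re}\sum_{l=1}^{2L}\widehat F_1(\phi_l,\mu)\overline{\widehat F_2(\phi_l,\mu)}\Big\}_+^{1/2}.$$

We use two families of measures. The first extrapolates to a complex covariate value. Let $m_1=\lceil4\log n/\log\log\log n\rceil$, and let $l_k$ be the Lagrange polynomials of the nodes $x_k=-1+2k/m_1$, $0\le k\le m_1$. Set
$$\mu_z=\sum_kl_k(z)\delta_{x_k}-\delta_0.$$
The second extracts a Chebyshev coefficient in the variable $e^{bx}$. With $x(\vartheta)=b^{-1}\log(\cosh b+\sinh|b|\cos\vartheta)$, define $\nu_{b,m}$ by
$$\int H\,d\nu_{b,m}=\frac{\int_0^\pi H(x(\vartheta))\cos(m\vartheta)\,d\vartheta}{\int_0^\pi x(\vartheta)e^{bx(\vartheta)}\cos(m\vartheta)\,d\vartheta}.$$

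The procedure has four steps. Throughout, $b$ ranges over multiples of $1/n$. Put $L_1=\lceil n^{2/9}\rceil$ and $\widehat d(z)=\widehat R_{L_1}(\mu_z)$.

1. If $\widehat d(1)\le n^{-2/5}$, report "zero" and stop.

2. If $\widehat d(2\pi\mathrm i/b)>n^{-2/5}$ for all $b\in[1/(2K),2K]$, report "varying" and stop. Otherwise let $|\widetilde\beta|$ be the largest $b$ in this interval with $\widehat d(2\pi\mathrm i/b)\le n^{-1/3}$. Give $\widetilde\beta$ the sign of $\widehat F_1(1,\delta_1-\delta_0)$, counting zero as positive, and put $\widetilde\kappa=\kappa(\widetilde\beta)$.

3. Put $t_0=\exp\{-(\widetilde\kappa\log n)^{1/2}\}$ and $m_0=\lceil\frac12(\log n/\widetilde\kappa)^{1/2}\rceil+1$. Let $\widehat\beta$ minimize $|\widehat F_1(I_{[0,t_0]},\nu_{b,m_0})|$ over $|b-\widetilde\beta|\le2n^{-1/5}$.

4. Let $m_2$ be the least $m\ge5$ with $(m/\log m)^m\ge n^{4/9}$. Put $n_*=ne^{-2\widetilde\kappa m_2}$ and $L_2=\lceil n_*^{2/9}\rceil$. Report "varying" if $\widehat R_{L_2}(\nu_{\widehat\beta,m_2})>\Lambda_n^2n_*^{-4/9}$, and "constant" otherwise.

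## 3. Minimax bounds

Assumptions G, M and D are in force in this section. The first proposition explains why the structure is visible in marginal data.

**Proposition 1.** *Fix $z_0>0$. Uniformly in $|z|\le z_0$ and $L\ge1$,*
$$c\|e^{zg}-1\|-CL^{-2}\le\|\Pi_LD_z\|\le\|D_z\|\le C\|e^{zg}-1\|.$$
*In particular, $g$ is constant if and only if $f(\cdot,\mathrm iy)=f(\cdot,0)$ almost everywhere for some real $y\ne0$.*

Define
$$\rho_n(\beta,\gamma)=n^{-4/9}\exp\{\gamma\kappa(\beta)\ell_n\}.$$
We distinguish three classes of models:

- *zero:* $g\equiv0$;
- *constant:* $|g_c|\ge1/K$ and $g_v\equiv0$;
- *$\gamma$-varying:* $|g_c|\ge1/K$ and $\|g_v\|\ge\rho_n(g_c,\gamma)$.

The bound on $|g_c|$ in the last class is a quantitative form of the hierarchy assumed in [8], where a varying coefficient has a non-zero constant part.

**Theorem 1.** *(i) If $\gamma>32/81$, the procedure reports the correct class w.o.p., uniformly over the three classes.*

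*(ii) Let $\gamma<32/81$ and $1/K<|\beta|<K$. For every marginal rule, the maximal error probabilities over the constant and the $\gamma$-varying models with $g_c=\beta$ add up to at least $1-o(1)$.*

**Remark 1.** Variation of size $o(n^{-4/9})$ is undetectable even if $W\equiv1$ is known; see the end of the proof of Theorem 1(ii). Ignoring the rest of the model thus costs only a factor $n^{o(1)}$. The threshold is polynomially smaller than the order $n^{-2/5}(\log n)^{1/2}$ in [8].

**Remark 2.** Suppose that $p$ is polynomial in $n$, and that every covariate satisfies the assumptions with its own block and lies in one of the three classes. Running the procedure once per covariate then recovers the whole semivarying coefficient model w.o.p.

We next consider estimation. Put $e_n(\beta,\gamma)=n^{-1/2}\exp\{\gamma(\kappa(\beta)\log n)^{1/2}\}$.

**Theorem 2.** *(i) If $\gamma>1$, then $|\widehat\beta-g_c|\le e_n(g_c,\gamma)$ w.o.p., uniformly over the constant class.*

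*(ii) Let $0<\gamma<1$ and $1/K<|\beta|<K$. There are two sequences of models, with $g\equiv\beta$ and $g\equiv\beta+2e_n(\beta,\gamma)$, for which the total variation distance between the laws of the samples tends to zero.*

Nothing similar holds at any varying coefficient.

**Theorem 3.** *Fix a non-constant $g$ satisfying Assumption G with strict inequalities. There are a smooth non-constant $\psi\ge0$ and numbers $\theta_n\to0$, with $\theta_n\ge e^{-C\ell_n}$, that have the following property. For two sequences of models with coefficients $g$ and $g+\theta_n\psi$, the total variation distance between the laws of the samples tends to zero.*

*Hence no marginal estimator of $g_c$ or $g_v$ has a polynomial rate uniformly near $g$.*

**Remark 3.** The function $g$ is still identified. The probability $y(t,x)$ of being at risk is also entire in $x$, and $f/y$ lies between $e^{xg(t)}/K$ and $Ke^{xg(t)}$ for real $x$. Therefore $g(t)=\lim_{x\to\infty}x^{-1}\log(f/y)$.

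For a given covariate, the upper bounds above do not involve $p$. When $p$ is exponentially large, they are optimal among all procedures.

**Theorem 4.** *Suppose $\log p\ge c_pn$ for some $c_p>0$. Then the lower bounds on testing and estimation given by Theorems 1(ii), 2(ii) and 3 hold for rules that observe all $p$ covariates in (1). This is so even if the covariates are independent, bounded by one and of known law, $\lambda_0\equiv1$, and exactly one coefficient besides $g$ is non-zero.*

The sharp constants come from the following local expansion. It says that, when $g$ is close to $b$, a single Chebyshev coefficient of $f(t,\cdot)$ recovers $g(t)-b$ up to a positive weight.

**Proposition 2.** *Let $1/(4K)\le|b|\le4K$, $m\ge5$, $\nu=\nu_{b,m}$ and $\Delta=g-b$, with $\|\Delta\|_\infty\le1$. Put $\bar w(t)=\mathrm E\{\zeta(t)W(t)\}\in[K^{-2},K]$. Then*
$$|f_\nu(t)-\bar w(t)\Delta(t)|\le C\Big(\frac1m+|\nu|\,\|\Delta\|_\infty\Big)\Big(|\Delta(t)|+\int_0^t|\Delta|\Big)+(C/m)^mt^{m-1}.$$

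## 4. Other models

### 4.1 Other forms of the omitted part

Only the bounds on $W$ are used. The other covariates may therefore enter through the index variable model or the additive model of [8], or be unobserved.

Some restriction on the size of the frailty is necessary. If $0<g<\beta$, then
$$\exp\Big\{-\int_0^te^{xg(u)}du\Big\}=\mathrm E\exp\{-e^{\beta x}A(t)\},$$
where $A$ is an increasing jump process with independent increments, stable of index $g(u)/\beta$ at time $u$. This is a time-inhomogeneous version of the stable frailty of Hougaard [11]; see also [7].

### 4.2 Dependent covariates

Let $q=1$. Suppose $X$ is independent of $(W,T_c)$ given an observed vector $\boldsymbol U$ of any dimension. Suppose also that $X$ has a known conditional density $a(x\mid\boldsymbol U)\ge a_0>0$ on $[-1,1]$.

Retain each subject with probability $a_0I\{|X|\le1\}/a(X\mid\boldsymbol U)$. Among retained subjects, $X$ is uniform and independent of $(W,T_c)$, whose law is unchanged. At least $a_0n$ subjects remain w.o.p., so Theorems 1(i) and 2(i) continue to hold.

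### 4.3 Discrete covariates

Let $q=1$ and let $X$ be bounded and independent of $(W,T_c)$. If its support is infinite, the observed law determines the entire function (3). Proposition 1 then identifies the structure. With finite support this fails.

**Proposition 3.** *If $X$ takes finitely many values and $0<|\beta|<K$, there are two models satisfying Assumptions G and M with the same observed law. One has $g\equiv\beta$ and the other has a non-constant $g$.*

## 5. Proofs

We prove the propositions, then the upper bounds, and then the lower bounds.

**Proof of Proposition 1.** Put $h=e^{zg}-1$. By (3),
$$D_z(t)=f(t,0)h(t)+e^{zg(t)}\,\mathrm E\big[\zeta(t)W(t)e^{-A(t)}\big(e^{-\int_0^thW}-1\big)\big].$$
Here $c_0\le f(t,0)\le K$ with $c_0=K^{-2}e^{-K}$, and the last term is at most $C_1\int_0^t|h|$ in modulus. This gives the upper bound.

Let $\alpha=2C_1/c_0$, $h_\alpha(t)=|h(t)|e^{-\alpha t}$ and $v(t)=h(t)e^{-2\alpha t}$. By Young's convolution inequality,
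$$\mathrm{Re}\int D_z\bar v\ge c_0\|h_\alpha\|^2-C_1\iint_{u<t}h_\alpha(t)h_\alpha(u)e^{-\alpha(t-u)}du\,dt\ge\frac{c_0}2\|h_\alpha\|^2\ge c\|h\|^2.$$
On the other hand, $\|v\|\le\|h\|$ and $\|v-\Pi_Lv\|\le CL^{-2}$, so
$$\Big|\int D_z\bar v\Big|\le\|\Pi_LD_z\|\,\|h\|+CL^{-2}\|h\|.$$
The lower bound follows.

Letting $L\to\infty$ shows that $D_{\mathrm iy}=0$ exactly when $g$ takes values in $(2\pi/y)\mathbb Z$. Since $g$ is continuous, the last assertion follows. ∎

The next two lemmas describe the statistics and measures of Section 2.

**Lemma 1.** *Let $\mu$ and $\phi$ be deterministic, possibly complex.*

*(i) If $\|\phi\|_\infty\le n^{1/4}\|\phi\|$, then $|\widehat F_s(\phi,\mu)-\int\phi f_\mu|\le\Lambda_n|\mu|\,\|\phi\|n^{-1/2}$ w.o.p.*

*(ii) If $L\le n^{1/3}$, then $\big|\widehat R_L(\mu)-\|\Pi_Lf_\mu\|\big|\le4\Lambda_n|\mu|L^{1/4}n^{-1/2}$ w.o.p.*

**Lemma 2.** *(i) Uniformly in $|z|\le4\pi K$, we have $|\mu_z|\le n^{o(1)}$ and $\|f_{\mu_z}-D_z\|_\infty\le1/n$.*

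*(ii) For $1/(4K)\le|b|\le4K$ and $m\ge5$, the measure $\nu=\nu_{b,m}$ is well defined and $|\nu|\le Cm^2e^{\kappa(b)m}$. Moreover,*
$$\int e^{kbx}d\nu=0\ \ (0\le k<m),\qquad\int xe^{bx}d\nu=1,\qquad\Big|\int xe^{kbx}d\nu\Big|\le\frac{C^k}m\ \ (k\ge2).$$

**Proof of Proposition 2.** Put $r=e^{bx}$ and $\bar\Delta(t)=|\Delta(t)|+\int_0^t|\Delta|$. Expanding (3) in $\Delta$ gives, uniformly in $|x|\le1$,
$$f(t,x)=r\,\mathrm E[\zeta We^{-rA}]+xr\,\mathrm E\Big[\zeta We^{-rA}\Big\{\Delta(t)-r\int_0^t\Delta W\Big\}\Big]+O\big(\|\Delta\|_\infty\bar\Delta(t)\big).$$
We integrate each term against $\nu$ and use Lemma 2(ii).

The first term is a power series in $r$ whose $k$th coefficient is at most $K(Kt)^{k-1}/(k-1)!$ in modulus. Only the terms with $k\ge m$ survive, and they contribute at most $(C/m)^mt^{m-1}$.

The second term equals $\bar w(t)\Delta(t)xr+\sum_{k\ge2}c_k(t)xr^k$, where $|c_k(t)|\le C^k\bar\Delta(t)/(k-2)!$. Its integral is $\bar w(t)\Delta(t)+O(\bar\Delta(t)/m)$.

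The remainder contributes $O(|\nu|\,\|\Delta\|_\infty\bar\Delta(t))$. ∎

**Proof of Proposition 3.** Take $T_c\equiv1$. Let $x_1,\dots,x_m$ be the values of $X$ and put $r_l=e^{\beta x_l}$. Choose $\boldsymbol v\in[1,5/4]^m$ with distinct entries.

In the first model, $W$ is constant in time and uniform on these entries. Its coefficient is $g=\beta+\theta\psi$, where $\psi\not\equiv0$ is smooth and supported in $(1/2,1)$. Let $\boldsymbol S_\theta(t)$ list the survival probabilities at $x_1,\dots,x_m$.

Define $\Psi(\boldsymbol a)=(m^{-1}\sum_ke^{-r_la_k})_{l\le m}$, so that $\boldsymbol S_0(t)=\Psi(t\boldsymbol v)$. A non-trivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. Hence the Jacobian of $\Psi$ is non-singular at $t\boldsymbol v$ for $t\in[1/2,1]$.

For small $\theta$, the inverse function theorem and compactness give a $C^1$ curve $\boldsymbol a_\theta$ with $\Psi(\boldsymbol a_\theta(t))=\boldsymbol S_\theta(t)$. It equals $t\boldsymbol v$ on $[0,1/2]$, and $\boldsymbol a_\theta'\to\boldsymbol v$ uniformly as $\theta\to0$. For the second model, take $g\equiv\beta$ and let $W$ be a uniformly chosen component of $\boldsymbol a_\theta'$. ∎

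**Proof of Theorems 1(i) and 2(i).** The procedure can call only polynomially many different statistics. We work on the event where Lemma 1 holds for all of them. Proposition 1 and Lemma 2(i) then give
$$c\|e^{zg}-1\|-n^{-4/9+o(1)}\le\widehat d(z)\le C\|e^{zg}-1\|+n^{-4/9+o(1)}. \tag{4}$$

*Step 1.* If $|g_c|\ge1/K$, then $\|e^g-1\|\ge c$. By (4), "zero" is reported exactly when $g\equiv0$. From now on assume $|g_c|\ge1/K$.

*Step 2.* If $g$ is constant, a grid point within $1/n$ of $|g_c|$ passes the threshold $n^{-2/5}$. Stopping at this step is therefore never an error. Suppose the procedure continues. We claim that
$$\|g-\widetilde\beta\|_\infty\le n^{-1/5}. \tag{5}$$

Suppose $\widehat d(2\pi\mathrm i/b)\le\epsilon$, where $\epsilon$ is $n^{-2/5}$ or $n^{-1/3}$. By (4), $h=e^{2\pi\mathrm ig/b}-1$ satisfies $\|h\|\le C\epsilon$. Since $h$ is Lipschitz, $\|h\|_\infty\le C\epsilon^{2/3}$. By continuity of $g$, there is a single integer $k$ with
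$$\|g-kb\|\le C\epsilon,\qquad\|g-kb\|_\infty\le C\epsilon^{2/3}. \tag{6}$$
We have $k\ne0$ because $|g_c|\ge1/K$.

Apply (6) first to a point $b$ that passes the threshold $n^{-2/5}$. Then $|k|b$ is a grid point in $[1/(2K),2K]$, and by (4) it passes the threshold $n^{-1/3}$. Hence $|\widetilde\beta|\ge|g_c|-o(1)$. Now apply (6) to $b=|\widetilde\beta|$ with $\epsilon=n^{-1/3}$. The corresponding integer must be $\pm1$.

In particular, $g$ has one sign and is bounded away from zero. The quantity
$$\int_0^1D_1=\mathrm E\Big[\exp\Big(-\int_0^{T_c\wedge1}W\Big)-\exp\Big(-\int_0^{T_c\wedge1}e^gW\Big)\Big]$$
has that sign and has modulus at least $c$. So the sign of $\widetilde\beta$ is correct, and (5) follows.

*Step 3.* Let $g\equiv\beta$. By (5), $\widetilde\kappa$ and every candidate $\kappa(b)$ equal $\kappa(\beta)+O(n^{-1/5})$. Thus
$$|\nu_{b,m_0}|\le C(\log n)\exp\{\tfrac12(\kappa(\beta)\log n)^{1/2}\},\qquad t_0^{m_0-1}\le n^{-1/2}.$$
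Proposition 2 and Lemma 1(i) give
$$c|b-\beta|-s_n\le t_0^{-1}|\widehat F_1(I_{[0,t_0]},\nu_{b,m_0})|\le C|b-\beta|+s_n,$$
where
$$s_n=n^{-1/2}+\Lambda_n\max_b|\nu_{b,m_0}|(nt_0)^{-1/2}\le C\Lambda_n(\log n)\,e_n(\beta,1).$$
Some candidate lies within $1/n$ of $\beta$, so $|\widehat\beta-\beta|\le Cs_n$. Since $\log\Lambda_n=o(\sqrt{\log n})$, this proves Theorem 2(i).

*Step 4.* We have $m_2=(4/9+o(1))\ell_n$ and $(C/m_2)^{m_2}\le n^{-4/9}$. Put $\nu=\nu_{\widehat\beta,m_2}$ and $\Delta=g-\widehat\beta$. Then $\|\Delta\|_\infty\le3n^{-1/5}$ and $|\nu|\le Cm_2^2(n/n_*)^{1/2}=n^{o(1)}$. By Proposition 2,
$$\|f_\nu-\bar w\Delta\|\le o(1)\|\Delta\|+n^{-4/9}. \tag{7}$$
By Lemma 1(ii),
$$\big|\widehat R_{L_2}(\nu)-\|\Pi_{L_2}f_\nu\|\big|\le C\Lambda_nm_2^2n_*^{-4/9}=o(\Lambda_n^2n_*^{-4/9}). \tag{8}$$
If $g$ is constant, Step 3 gives $\|\Delta\|\le n^{-1/2+o(1)}$, and "constant" is reported.

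In general, pairing $\bar w\Delta$ with $\Pi_{L_2}\Delta$ gives
$$\|\Pi_{L_2}(\bar w\Delta)\|\ge K^{-2}\|\Delta\|-CL_2^{-2}.$$
Also $\|\Delta\|\ge\|g_v\|$. By (7) and (8), "varying" is reported whenever $\|g_v\|\ge\Lambda_n^3n_*^{-4/9}$. Finally,
$$\Lambda_n^3n_*^{-4/9}=\Lambda_n^3n^{-4/9}e^{8\widetilde\kappa m_2/9}=\rho_n\big(g_c,32/81+o(1)\big).$$
This proves Theorem 1(i). ∎

In the lower bounds, $\boldsymbol Z$ is uniform on the cube, $\boldsymbol g_{-1}=0$ and $T_c\equiv1$. We fix $d\in(0,1/4]$, and every frailty will satisfy $|W-1|\le2d$ for large $n$. Constants may depend on $d$. Let $V$ be uniform on $[1,1+d]$ and put $\Phi(u)=\mathrm Ee^{-uV}$.

**Lemma 3.** *For each $m\ge1$ there is a linear map $G\mapsto\omega_G$ from entire functions to polynomials, depending on finitely many Taylor coefficients and preserving real coefficients, with the following property. If $|G(u)|\le(1+|u|)^me^{2|u|}$ on $\mathbb C$, then $|\omega_G(V)|\le(Cm)^m$ and*
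$$|\mathrm E\{\omega_G(V)e^{-uV}\}-G(u)|\le(C/m)^m|u|^{2m+1}\qquad(u\in\mathbb C,\ |u|\le2e^K).$$

In the next two proofs, $\kappa=\kappa(\beta)$ and $r=e^{\beta x}$. The identity
$$\cosh\beta+\sinh|\beta|\cos\vartheta=\cosh^2(\beta/2)\,|1+e^{-\kappa}e^{\mathrm i\vartheta}|^2 \tag{9}$$
yields, on taking logarithms, the Chebyshev expansion $x=\sum_{k\ge0}h_k(r)$ on $[-1,1]$. Here $h_k$ is a polynomial of degree $k$, and
$$|h_k(r)|\le Ce^{-\kappa k}\ \ (|x|\le1),\qquad|h_k(z)|+|zh_k'(z)|\le C^{k+1}(1+|z|)^k\ \ (z\in\mathbb C). \tag{10}$$

**Proof of Theorem 1(ii).** We use selection during $[0,1/2]$ to cancel most of a later oscillation of $g$.

We may assume $\gamma>0$. Choose $\gamma'$ with $9\gamma/8<\gamma'<4/9$, and put
$$\rho=\rho_n(\beta,\gamma),\qquad m=\lfloor\gamma'\ell_n\rfloor,\qquad a=e^{-\kappa m},\qquad L=\lfloor c_1\rho^{-1/2}\rfloor.$$
Apply Lemma 3, after scaling, to $\Phi(u)\sum_{k\le m}h_k(2u)$. By (10), we obtain $\omega$ with $|\omega(V)|\le(Cm)^m=n^{\gamma'+o(1)}$ and
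$$B(x):=\frac{\mathrm E\{\omega(V)e^{-rV/2}\}}{\Phi(r/2)}=x+O(a). \tag{11}$$

Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $\epsilon\in\{\pm1\}^L$, define
$$\eta(t)=a\sum_{k=1}^L\epsilon_k\,\psi\big(2L(t-\tfrac12)-k+1\big),\qquad\tau=\frac{\sqrt2\,\rho}{a\|\psi\|}=n^{-4/9+o(1)}.$$
The model $P_\epsilon$ has $g=\beta+\tau\eta$. Thus $g_c=\beta$ and $\|g_v\|=\rho$, and Assumption G holds if $c_1$ is small. Its frailty is $W=V$ on $[0,1/2]$ and $W=1+\xi\eta$ afterwards, where
$$\mathrm P(\xi=\pm1\mid V)=\{1\mp\tau\omega(V)\}/2.$$
These are probabilities because $\gamma'<4/9$. The null model $P_0$ is defined in the same way with $\tau=0$.

All these models have the same law on $[0,1/2]$. Among survivors at time $1/2$ with $X=x$, the mean of $\xi$ is $-\tau B(x)$. Put $H_1(t)=\int_0^t\eta$ and $H_2(t)=\int_0^t\eta^2$. The failure density of these survivors at $t>1/2$ is
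$$\frac{re^{-r(t-1/2)}}2\sum_{\xi=\pm1}(1+\xi\eta)e^{-r\xi H_1}\big[1+\tau\{x\eta-\xi B-rxH_1-rx\xi H_2\}\big]+O(\tau^2). \tag{12}$$
Since $H_1(1)=0$ and their mean of $\xi$ is $O(\tau)$, they survive to time 1 with probability $e^{-r/2}+O(\tau^2)$.

On the $k$th cell, $\eta$ and $H_1$ are $\epsilon_k$ times fixed functions, while $H_2$ does not depend on $\epsilon$. Substituting $\xi\mapsto\epsilon_k\xi$ in (12) shows that the observed law under $P_0$ does not depend on $\epsilon$. It also shows that the coefficient of $\tau$ is $\epsilon_k$ times a fixed function.

As $|\eta|\le a$, $|H_1|\le a/L$ and $H_2\le a^2$, that coefficient is
$$re^{-r(t-1/2)}\eta(t)\{x-B(x)\}+O(a/L+a^3)=O(a^2)$$
by (11). Therefore
$$\frac{dP_\epsilon}{dP_0}=1+\sum_k\epsilon_kd_k+O(\tau^2),$$
where $d_k$ vanishes unless a failure occurs in the $k$th cell, and $|d_k|\le C\rho a$. Hence
$$\mathrm E_0\Big[\Big(\frac{dP_\epsilon}{dP_0}-1\Big)\Big(\frac{dP_{\epsilon'}}{dP_0}-1\Big)\Big]=\sum_k\epsilon_k\epsilon_k'\,\mathrm E_0d_k^2+O(\tau^3),\qquad\mathrm E_0d_k^2\le\frac{C\rho^2a^2}L.$$

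Let $\bar P$ be the average of $P_\epsilon^n$ over $\epsilon$. Then
$$1+\chi^2(\bar P,P_0^n)\le e^{Cn\tau^3}\prod_k\cosh(n\mathrm E_0d_k^2)\le\exp\{o(1)+Cn^2\rho^{9/2}a^4\}.$$
Now $n^2\rho^{9/2}a^4=\exp\{(9\gamma/2-4\gamma'+o(1))\kappa\ell_n\}\to0$. So the total variation distance between $\bar P$ and $P_0^n$ tends to zero, which proves the assertion.

For Remark 1, use the same coefficients with $W\equiv1$ and $\rho=o(n^{-4/9})$. The likelihood ratio has the same form, with $|d_k|\le C\rho$ and remainder $O(\rho^2)$. The bound becomes $\exp\{o(1)+Cn^2\rho^{9/2}\}\to1$. ∎

**Proof of Theorem 2(ii).** Fix $\gamma'\in(\gamma,1)$ and put
$$\ell=(\kappa\log n)^{1/2},\quad\theta=2e_n(\beta,\gamma),\quad m=\lceil\gamma'\ell/\kappa\rceil,\quad s_k=e^{2\kappa k-2\gamma'\ell}.$$
The first model has $g\equiv\beta+\theta$ and $W\equiv V$. Its survival function is
$$S_1(t,x)=\Phi(tre^{\theta x})=\Phi(tr)+\theta x\,tr\,\Phi'(tr)+O(\theta^2). \tag{13}$$
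The $t$-derivative of the remainder is also $O(\theta^2)$.

Let $\psi$ be smooth and non-decreasing, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. Define
$$H_t(r)=\sum_{k\le m}\psi(t/s_k)h_k(r),\qquad G_t(u)=u\Phi'(u)H_t(u/t).$$
Since $s_m\ge1$, (10) gives, for $0<t\le1$,
$$|H_t(r)-x|+|t\partial_tH_t(r)|\le C\sum_{k:\,s_k>t/2}e^{-\kappa k}\le C\min\{1,e^{-\gamma'\ell}t^{-1/2}\}. \tag{14}$$

A non-zero term of $H_t$ has $t\ge s_k$, and then $t^{-k}\le\exp\{2k(\gamma'\ell-\kappa k)\}\le n^{\gamma'^2/2}$. Consequently
$$|G_t(u)|+|t\partial_tG_t(u)|\le C^m\min\{n^{\gamma'^2/2},t^{-m}\}(1+|u|)^{m+1}e^{2|u|}. \tag{15}$$
Apply Lemma 3, with $m+1$ in place of $m$, to $G_t$ and $t\partial_tG_t$. The polynomial $\omega_t=\omega_{G_t}$ satisfies $\mathrm E\omega_t(V)=G_t(0)=0$, and
$$\theta\big(|\omega_t(V)|+|t\partial_t\omega_t(V)|\big)\le n^{(\gamma'^2-1)/2+o(1)}\to0.$$

Let $\mathcal E_t(u)=\mathrm E\{\omega_t(V)e^{-uV}\}-G_t(u)$. Use the bound $t^{-m}$ in (15), Lemma 3, and Cauchy's estimate for the $u$-derivative. They give
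$$|\mathcal E_t(tr)|+\Big|\frac d{dt}\mathcal E_t(tr)\Big|\le(C/m)^m=o(e^{-\ell}). \tag{16}$$

Let $Q_t$ be the quantile function of the density $(1+\theta\omega_t)/d$ on $[1,1+d]$, and let $U$ be uniform on $[0,1]$. The second model has $g\equiv\beta$ and $W(t)=\partial_t\{tQ_t(U)\}$. Implicit differentiation gives
$$t\partial_tQ_t=-\frac{\theta\int_1^{Q_t}t\partial_t\omega_t(v)\,dv}{1+\theta\omega_t(Q_t)}=o(1),$$
so $|W-1|\le2d$. The survival function of this model is
$$S_2(t,x)=\Phi(tr)+\theta H_t(r)\,tr\,\Phi'(tr)+\theta\mathcal E_t(tr).$$

By (13), (14) and (16), the two failure densities differ by at most $C\theta\min\{1,e^{-\gamma'\ell}t^{-1/2}\}$. The survival probabilities at time 1 differ by at most $C\theta e^{-\gamma'\ell}$. All these densities and probabilities are bounded below. The $\chi^2$ divergence for one observation is therefore at most $C\theta^2\ell e^{-2\gamma'\ell}=o(1/n)$. ∎

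**Proof of Theorem 3.** Choose $t_1<1$ and a closed interval $I\subset(0,t_1)$ of positive length on which $g'\ne0$. Let $M=\lceil3\ell_n\rceil$. Let $v_0$ be the polynomial of degree at most $M$ with
$$\int_{g(I)}y^kv_0(y)\,dy=I\{k=1\},\qquad0\le k\le M.$$
Expanding in the Legendre polynomials of $g(I)$ shows that $|v_0|\le C^M$ there.

Put $v=v_0(g)|g'|$ on $I$ and $v=0$ elsewhere. Uniformly in $|x|\le1$,
$$B(x):=\int_0^1e^{xg(t)}v(t)\,dt=x+O(C^M/M!)=x+O(n^{-2}).$$
In particular, $c\le\|v\|_\infty\le C^M$. Set
$$\sigma_1=\frac1{\|v\|_\infty\log n},\qquad\sigma_2=\frac1{\log n},\qquad\theta_n=\sigma_1\sigma_2.$$
Then $\theta_n\to0$ and $\theta_n\ge e^{-C\ell_n}$.

Let $\psi\not\equiv0$ be smooth, non-negative and supported in $(t_1,1)$. Let $\xi_1,\xi_2$ be independent standard normal variables, and put $\bar\xi_k=\xi_kI\{|\xi_k|\le(\log n)^{3/4}\}$. Consider the following two models:

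- coefficient $g$ and frailty $(1-\sigma_1\bar\xi_1v)\exp(\sigma_2\bar\xi_1\psi)$;
- coefficient $g+\theta_n\psi$ and frailty $(1-\sigma_1\bar\xi_1v)\exp(\sigma_2\bar\xi_2\psi)$.

Both frailties tend uniformly to one, and the two laws agree on $[0,t_1]$.

Fix $x$ and an event contained in $\{T>t_1\}$. Let $\Psi(y)\in[0,1]$ be its probability given survival to $t_1$, when the later hazard is $e^{xg+y\psi}$. Apart from the common factor $\exp(-\int_0^{t_1}e^{xg})$, its probabilities in the two models are
$$\mathrm E\big[e^{\sigma_1\bar\xi_1B(x)}\Psi(\sigma_2\bar\xi_1)\big]\quad\text{and}\quad\mathrm E\big[e^{\sigma_1\bar\xi_1B(x)}\Psi(\sigma_2\bar\xi_2+\theta_nx)\big].$$
Removing the truncation changes each by $o(n^{-2})$. By Gaussian tilting, they then become $e^{\sigma_1^2B(x)^2/2}$ times
$$\mathrm E\Psi(\sigma_2\xi_1+\theta_nB(x))\quad\text{and}\quad\mathrm E\Psi(\sigma_2\xi_1+\theta_nx).$$
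These differ by at most $\sigma_1|B(x)-x|=O(n^{-2})$. The total variation distance is thus $O(n^{-2})$ for one observation and $O(1/n)$ for the sample. ∎

**Proof of Theorem 4.** Each construction above uses a family of $M_n=e^{o(n)}$ models. For each model $P$ in the family, include $p'=\lfloor(p-q)/M_n\rfloor$ covariate processes distributed as $\log W$ under $P$. Make all covariates independent, and give any remaining ones a fixed bounded law. This defines one design law for the whole family.

To realize $P$, give coefficient one to a uniformly chosen member of its group. Let $P^*$ be the resulting mixture law of the full sample. Let $P^\circ$ be the law under which the marginal data follow $P^n$ and the other covariates are independent of them.

Then $dP^*/dP^\circ$ is an average of $p'$ likelihood ratios. Under $P^\circ$, given the marginal data, these ratios are independent with mean one. Since $|W-1|\le2d$, each is at most $e^{C_Kdn}$, where $C_K$ depends only on $K$. Hence
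$$\chi^2(P^*,P^\circ)\le e^{C_Kdn}/p'\to0$$
uniformly in $P$, once $C_Kd<c_p$.

Under $P^\circ$, the additional covariates have the same law for every $P$. They only randomize a marginal rule, so the marginal lower bounds apply. ∎

## 6. Concluding remarks

Thresholding an estimator makes structure identification depend on estimation. Our results separate the two tasks. Under a bounded omitted part, constancy can be decided almost as well as if nothing were omitted, although a varying coefficient cannot be estimated at any polynomial rate.

The results are asymptotic. The $o(1)$ terms decay very slowly, and we make no claim about practical sample sizes. We have not treated constant parts that tend to zero, or unknown dependence between $X$ and a growing number of covariates. The exact subpolynomial rate for a varying coefficient also remains open.

## Appendix. Proofs of technical lemmas

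**Proof of Lemma 1.** (i) We have $|\boldsymbol u|^2\le(J+1)^{2q}$, and the smallest eigenvalue of $\mathrm E\widehat\Sigma_s$ is at least $1/K$. Hoeffding's inequality, applied to each entry, shows that the smallest eigenvalue of $\widehat\Sigma_s$ is at least $1/(2K)$ w.o.p. Condition on covariates for which this holds. Then
$$|w_i|\le w^*:=2K(J+1)^{2q}|\mu|.$$
The weights vanish outside the cube. For every polynomial $H$ of degree at most $J$, the average of $w_iH(\boldsymbol Z_i)$ equals $\int H(x,\boldsymbol0)\mu(dx)$.

For $\boldsymbol z$ in the cube, the failure density at covariate value $\lambda\boldsymbol z$ extends to an entire function of $\lambda$, bounded by $C$ on $|\lambda|\le3$. By Cauchy's estimate, its Taylor polynomial of degree $J$ in $\boldsymbol z$ has error at most $C3^{-J}$ on the cube. The conditional bias is therefore at most $Cw^*3^{-J}\|\phi\|$.

The summands are bounded by $w^*\|\phi\|_\infty$ and have variance at most $C(w^*\|\phi\|)^2$. Bernstein's inequality bounds the deviation by $w^*\|\phi\|n^{-1/2}\log n$, except with probability $4e^{-c\log^2n}$. Since $\Lambda_n$ dominates every power of $\log n$, (i) follows.

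(ii) Write $(\widehat F_s(\phi_l,\mu))_l=\boldsymbol a+\boldsymbol e_s$ with $\boldsymbol a=(\int\phi_lf_\mu)_l$, so that $|\boldsymbol a|=\|\Pi_Lf_\mu\|$. Put $\sigma=\Lambda_n|\mu|n^{-1/2}$.

Functions in the span of the $\phi_l$ satisfy $\|\phi\|_\infty\le2\sqrt L\|\phi\|$. So (i) gives $|\langle\boldsymbol v,\boldsymbol e_s\rangle|\le\sigma|\boldsymbol v|$ w.o.p. for every fixed $\boldsymbol v$. Apply this to $\boldsymbol a$ and to the coordinate vectors. By independence of the halves, we may also apply it with $s=2$ and $\boldsymbol v=\boldsymbol e_1$. We obtain
$$\big|\widehat R_L(\mu)^2-|\boldsymbol a|^2\big|\le2\sigma|\boldsymbol a|+\sqrt{2L}\,\sigma^2.$$
Hence $\big|\widehat R_L(\mu)-|\boldsymbol a|\big|\le2\sigma+(2L)^{1/4}\sigma$. ∎

**Proof of Lemma 2.** (i) The product formula for the Lagrange polynomials gives
$$\sum_k|l_k(z)|\le\{e(1+|z|)\}^{m_1}=n^{o(1)}.$$
By (3), $|f(t,z)|\le\exp(Ce^{K|z|})$. Apply Cauchy's estimate on the circle of radius $(\log\log n)^{1/2}$, where this bound is $n^{o(1)}$. It shows that the Taylor polynomial of degree $m_1$ has error at most $n^{-2+o(1)}$ on $|z|\le4\pi K$. Interpolation reproduces that polynomial, and (i) follows.

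(ii) Put $\varrho=e^{-\kappa(b)}$, $a=\cosh^2(b/2)$ and $y=e^{\mathrm i\vartheta}$. By (9),
$$r=e^{bx(\vartheta)}=a(1+\varrho y)(1+\varrho/y).$$
So $r^k$ has no $m$th Fourier coefficient when $k<m$.

For $j>k$, the coefficient of $u^j$ in $(1+u)^k\log(1+u)$ is
$$c_{k,j}=\frac{(-1)^{j-k-1}}{j\binom{j-1}k},$$
because the $(k+1)$th derivative of this function is $k!/(1+u)$. For $1\le k<m$, the $m$th Fourier coefficient of $r^k\log r$ is therefore
$$F_k=a^k\sum_{i=0}^k\binom ki\varrho^{m+2i}c_{k,m+i}.$$
Since $a(1-\varrho^2)=1$ and $a(1+\varrho^2)=\cosh b$,
$$|F_1|\ge\frac{\varrho^m}{m(m-1)},\qquad|F_k|\le\frac{(\cosh b)^k\varrho^m}{m\binom{m-1}k}.$$

The first inequality shows that $\nu$ is well defined and gives the bound on $|\nu|$. We have $\int xe^{kbx}d\nu=F_k/F_1$. This is one for $k=1$, and at most $2(\cosh b)^k/(m-2)$ in modulus for $2\le k\le m-3$. For $k\ge m-2$, the trivial bound $|\nu|e^{k|b|}$ is at most $C^k/m$. ∎

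**Proof of Lemma 3.** Write $G(u)=\sum_kG_k(-u)^k/k!$. Cauchy's estimate on $|u|=k$ gives
$$|G_k|\le(1+k)^me^{2k}\le m^me^{3k+1},$$
and this also holds for $k=0$.

Let $\omega_G$ be the polynomial of degree at most $2m$ with $\mathrm E\{\omega_G(V)V^k\}=G_k$ for $0\le k\le2m$. The orthonormal Legendre polynomial of degree $j$ on $[1,1+d]$ has coefficients bounded by $C^{j+1}$. Expanding $\omega_G$ in these polynomials gives $|\omega_G(V)|\le(Cm)^m$.

The Taylor series of $G$ and of $\mathrm E\{\omega_G(V)e^{-uV}\}$ agree through order $2m$. For $|u|\le2e^K$, their difference is at most
$$(Cm)^m\sum_{k>2m}\frac{(e^3|u|)^k}{k!}\le(C/m)^m|u|^{2m+1}.\qquad∎$$

## References

[1] T. A. Balan, H. Putter, Nonproportional hazards and unobserved heterogeneity in clustered survival data: when can we tell the difference? Stat. Med. 38 (2019).

[2] A. Bifenzi, H. Jacqmin-Gadda, Built-in selection bias in proportional hazards models with omitted covariates: simulation evidence and alternative approaches, arXiv:2606.19982.

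[3] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

[4] D. R. Cox, Regression models and life-tables, J. R. Stat. Soc. Ser. B 34 (1972).

[5] L. Demanet, A. Townsend, Stable extrapolation of analytic functions, Found. Comput. Math. 19 (2019).

[6] C. Elbers, G. Ridder, True and spurious duration dependence: the identifiability of the proportional hazard model, Rev. Econ. Stud. 49 (1982).

[7] H. K. Gjessing, O. O. Aalen, N. L. Hjort, Frailty models based on Lévy processes, Adv. Appl. Probab. 35 (2003).

[8] T. Honda, R. Yabe, Variable selection and structure identification for varying coefficient Cox models, arXiv:1607.05415.

[9] B. E. Honoré, Simple estimation of a duration model with unobserved heterogeneity, Econometrica 58 (1990).

[10] J. L. Horowitz, Semiparametric estimation of a proportional hazard model with unobserved heterogeneity, Econometrica 67 (1999).

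[11] P. Hougaard, Survival models for heterogeneous populations derived from stable distributions, Biometrika 73 (1986).

[12] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[13] M. R. Kosorok, B. L. Lee, J. P. Fine, Robust inference for univariate proportional hazards frailty regression models, Ann. Statist. 32 (2004).

[14] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

[15] H. Lian, P. Lai, H. Liang, Partially linear structure selection in Cox models with varying coefficients, Biometrics 69 (2013).

[16] X. Liu, What do survival data identify about individuals? Latent mechanisms and sharp identified sets, arXiv:2603.24276.

[17] B. P. McCall, Testing the proportional hazards assumption in the presence of unmeasured heterogeneity, J. Appl. Econometrics 9 (1994).

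[18] B. P. McCall, The identifiability of the mixed proportional hazards model with time-varying coefficients, Econometric Theory 12 (1996).

[19] G. Ridder, T. M. Woutersen, The singularity of the information matrix of the mixed proportional hazard model, Econometrica 71 (2003).

[20] A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975).

[21] W. Xiao, W. Lu, H. H. Zhang, Joint structure selection and estimation in the time-varying coefficient Cox model, Statist. Sinica 26 (2016).

[22] J. Yan, J. Huang, Model selection for Cox models with time-varying coefficients, Biometrics 68 (2012).

[23] S. D. Zhao, Y. Li, Principled sure independence screening for Cox models with ultra-high-dimensional covariates, J. Multivariate Anal. 105 (2012).
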